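\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem,booktabs}
\usepackage{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{condition}[theorem]{Condition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}
\renewcommand{\Pr}{\mathrm{Pr}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\AUC}{\mathrm{AUC}}
\newcommand{\CH}{\mathrm{C}}

\title{Sharp Efficiency Bounds and Maximin Balancing Weights for Log-rank Analyses Adjusted for a Hazard-ordered Prognostic Score}
\author{Claude}
\date{Autonomous unpublished manuscript}

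\begin{document}
\maketitle

\begin{abstract}
Covariate adjustment of the log-rank test never loses asymptotic efficiency, but a trial can be made smaller only if the gain is known in advance. Often all that is known about a prognostic score is its area under the ROC curve (AUC) or its C-index. We determine what these numbers guarantee. We assume simple randomization, local treatment effects, censoring independent of the failure time and the score, and that a higher score never carries a lower hazard. No regression model is assumed. Given the marginal survival and censoring curves and the AUC at one horizon, we compute the smallest possible variance reduction from optimal augmentation exactly. Outcome-free weights that balance one explicit function of the rank of the score achieve at least this reduction under every such law, so they are maximin among all augmentations. When every subject is followed until failure or the horizon, the largest possible reduction from the score is exactly $2\,\AUC-1$. Under the same follow-up, with event probability $d$ and Harrell's index $\CH$, balancing the rank itself reduces the variance by at least $\frac34d(2-d)^2(2\CH-1)^2$, and equality can occur for every $d$ and $\CH$. For optimal augmentation we determine the worst case given $\CH$ only to first order, as $\CH\to1/2$ or $d\to0$. Finally, we show that the gain is monotone in the prognostic coefficient over its whole range, in every transformation model whose marginal survival curve is held fixed.
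\end{abstract}

\section{Introduction}

Baseline covariates can sharpen a randomized comparison of survival without changing its marginal target. \citet{lu2008} and \citet{ye2024} do this by augmenting the log-rank score, and \citet{zhang2025} allow the augmentation to be fitted by machine learning. \citet{zhang2026} show that weights which balance the covariates, and never see the outcomes, reproduce linear augmentation to first order. All of these methods come with a guaranteed efficiency gain. The guarantee, however, says only that the gain is nonnegative, and that cannot justify enrolling fewer subjects.

The size of the gain depends on how prognostic the covariates are. \citet{zhang2026} quantify this by expanding a Cox model around a zero covariate coefficient, and note that general monotonicity is difficult to establish. In simulations from one family of models, they plot the relative efficiency against the C-index. \citet{momal2023} study by simulation how the savings from an adjusted Cox analysis vary with the C-index and the incidence. \citet{zhou2026} use the augmented test with a score trained on historical data, and \citet{hammerschmied2026} relate prognostic strength to precision for binary endpoints. A planner who has a published risk score, but no patient-level data and no trusted model, is left with two questions. How much gain does the discrimination of the score guarantee? And which function of the score should be balanced to obtain it? To our knowledge, neither question has had a model-free answer.

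In this paper we answer both for the time-dependent AUC \citep{heagerty2000}. We work under simple randomization, local alternatives and independent censoring, and assume that the hazard is nondecreasing in the score. We construct a least favorable law, evaluate its gain in terms of one-dimensional integrals, and show that it forms a saddle point with a single balancing function. Hence flexible outcome modeling cannot improve on the guarantee given by outcome-free weights. We also prove an upper bound on the gain, which is sharp under common follow-up. For the C-index of \citet{harrell1982}, we prove a closed-form lower bound that is the exact worst case of rank balancing under common follow-up. These bounds hold for scores of any strength.

Several ingredients are classical. We compare laws through Hoeffding's covariance identity and the concordance order \citep{yanagimoto1969,tchen1980}. Our C-index inequality is an analogue, for censored log-rank scores, of the inequality between Kendall's and Spearman's coefficients of \citet{caperaa1993}. For rare events and weak scores, our lower bound reduces to the inequality between the mean difference and the variance \citep{glasser1962}.

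Section~\ref{sec:background} sets out the notation and expresses the gain in terms of ranks. Section~\ref{sec:bounds} states the bounds. Section~\ref{sec:practical} turns them into recommendations for trial design, and Section~\ref{sec:discussion} discusses what remains open. All proofs are in the Supplementary Material.

\section{Background: The Gain from Balancing a Score}\label{sec:background}

\subsection{Trial setup, notation, and measures of discrimination}

Each of $n$ independent and identically distributed subjects has a treatment indicator $A$ and a real-valued baseline score $Z$. Under arm $j=0,1$, the potential failure and censoring times are $T_j^*$ and $C_j$. Follow-up ends at $\tau$, and $K_j(t)=\Pr(C_j\ge t)$. As in the usual sample size calculation \citep{schoenfeld1981}, efficiency is evaluated at a null law, which governs power against contiguous alternatives.

\begin{condition}[Design and censoring]\label{cond:design}
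The assignment $A$ is Bernoulli$(\pi)$, $0<\pi<1$, and is independent of the score and the potential times. The pair $(T_j^*,Z)$ has the same law for $j=0,1$, and $T_j^*$ has a continuous distribution function $F$ with $0<F(\tau)<1$. The time $C_j$ is independent of $(T_j^*,Z)$, and $K_j(\tau)>0$.
\end{condition}

Condition~\ref{cond:design} is assumed throughout. We put time and score on uniform scales. Let $U=F(T_j^*)$, and let $V$ be the population rank of $Z$, with ties broken at random. Both are uniform on $(0,1)$, and their joint law is described by
\[
s(u,v)=\Pr(U>u\mid V=v),\qquad \int_0^1s(u,v)\,dv=1-u .
\]
Censoring enters only through the nonincreasing function
\[
K(u)=\frac{K_0(t)K_1(t)}{\pi K_1(t)+(1-\pi)K_0(t)}\,\one\{u\le F(\tau)\},\quad t=F^{-1}(u),
\qquad\text{and}\qquad d=\int_0^1K(u)\,du .
\]
When $K_0=K_1$, $d$ is the probability of an observed event. We speak of \emph{common follow-up} when no one is censored before $\tau$, so that $K=\one_{[0,d]}$. We regard $K$ as given and let $s$ vary over the following class.

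\begin{definition}[Hazard-ordered score]\label{def:order}
The score, or the law $s$, is \emph{hazard-ordered} if
\begin{equation}\label{eq:order}
s(u',v')\,s(u,v)\le s(u',v)\,s(u,v')\qquad\text{for all }u<u',\ v<v'.
\end{equation}
\end{definition}

When conditional hazards exist, \eqref{eq:order} says that at each time the hazard is nondecreasing in the score. It holds in Cox, proportional odds and additive hazards models with nonnegative, possibly time-varying, effects on the hazard. It places no restriction on the distribution of the score or on the baseline hazard. Taking $u=0$ shows that it implies \emph{stochastic ordering}, meaning that $s(u,v)$ is nonincreasing in $v$.

We use two measures of discrimination. Fix a horizon with event probability $b\in(0,F(\tau)]$. For independent copies $(U,V)$ and $(U',V')$, the AUC at that horizon is
\[
\AUC=\Pr(V>V'\mid U\le b<U').
\]
When $K_0=K_1$, a pair of subjects is comparable if the earlier of the two observed times is an event. This has probability $P_c=2\int_0^1K(u)^2(1-u)\,du$, which equals $d(2-d)$ under common follow-up. Harrell's index $\CH$ is the probability that, in a comparable pair, the subject who fails first has the larger $V$. In both measures a tie in $Z$ counts one half.

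\subsection{Balancing a function of the rank}

Averaging the derived outcomes of the log-rank score over censoring, and adding the two arms, gives the function $\phi$ below. We write $m$ for its regression on the rank:
\begin{equation}\label{eq:phi}
\phi(u)=K(u)-\int_0^u\frac{K(x)}{1-x}\,dx,\qquad m(v)=\E\{\phi(U)\mid V=v\}.
\end{equation}
The function $\phi$ is bounded and nonincreasing, and $\E\phi(U)=0$. For a nonconstant, square-integrable $g$, define
\begin{equation}\label{eq:gain}
\G(g)=\frac{\Cov\{g(V),m(V)\}^2}{d\,\Var\{g(V)\}},\qquad
\G^*=\frac{\Var\{m(V)\}}{d}=\sup_g\G(g).
\end{equation}

Let $\hat V_i$ be the rank of subject $i$ in the pooled trial sample, divided by $n$. By \emph{balancing $g$} we mean using stable balancing weights \citep{zubizarreta2015} for the covariate $g(\hat V_i)$. Within each arm, these are the nonnegative weights of mean one and least variance that reproduce the pooled mean of $g(\hat V_i)$. They enter both the events and the risk sets of the log-rank score.

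\begin{proposition}[The gain as a variance reduction]\label{prop:bridge}
Let $g$ be bounded and nondecreasing, with $\Var\{g(V)\}>0$. Balancing $g$ multiplies the asymptotic null variance of the log-rank score by $1-\G(g)$. The smallest factor that can be obtained by subtracting an augmentation term $n^{-1}\sum_i(A_i-\pi)f(Z_i)$ is $1-\G^*$.
\end{proposition}

Augmentation terms have mean zero under alternatives as well. Thus $1-\G(g)$ is also the asymptotic ratio of the sample sizes needed for equal local power \citep{ye2024}. By Theorem~2 of \citet{zhang2026}, it is the variance ratio for the weighted estimator of the marginal log hazard ratio at the null.

\section{Sharp Bounds on the Gain and Maximin Weights}\label{sec:bounds}

\subsection{The least favorable law for a given risk profile}

Suppose first that we know the risk at the horizon for each rank, $r(v)=1-s(b,v)$. For a grouped score this is the familiar table of event rates by risk group. What remains unknown is when the events occur. For $0\le u<b$, put
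\begin{equation}\label{eq:Psi}
I(u)=\int_u^b\frac{K(x)}{1-x}\,dx,\qquad k(u)=K(u)+I(u),\qquad \Psi(u)=2(1-u)I(u)k(u).
\end{equation}
These functions are positive and nonincreasing, and they do not depend on $s$. If there is no censoring before the horizon, then $I(u)=\log\{(1-u)/(1-b)\}$.

Call $z:[0,b)\to(0,1]$ \emph{admissible} if it is nonincreasing and $\int_0^b du/z(u)\le1$. Let $P_z$ be the law in which a subject failing at time $u<b$ has a rank uniform on $(1-z(u),1)$, and in which the hazard after $b$ does not depend on the score. Under $P_z$, early events are spread widely over the ranks, and the score discriminates only as the horizon approaches. Define
\begin{gather}
r_z(v)=\int_0^b\frac{\one\{v>1-z(u)\}}{z(u)}\,du,\qquad
g_z(v)=\int_0^bk(u)\,\frac{\one\{v>1-z(u)\}}{z(u)}\,du,\label{eq:gz}\\
\mathcal V(z)=\int_0^b\frac{\Psi(u)}{z(u)}\,du-I(0)^2.\label{eq:Vz}
\end{gather}
Every nondecreasing risk profile $r$ with mean $b$ equals $r_z$ for an admissible $z$. To find it, solve $\int_0^1\min\{r(v),\ell\}\,dv=u$ for $\ell=\ell(u)$, and set $z(u)=\Pr\{r(V)>\ell(u)\}$.

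\begin{theorem}[Least favorable law]\label{thm:profile}
Let $z$ be admissible, with $r_z$ nonconstant. Every hazard-ordered law with risk profile $r_z$ satisfies
\[
\G^*\ge\G(g_z)\ge\mathcal V(z)/d .
\]
The law $P_z$ is hazard-ordered, has risk profile $r_z$, and makes both inequalities equalities.
\end{theorem}

\subsection{The exact guarantee from the AUC}

Now suppose that we know only that $\AUC\ge a$, where $1/2<a<1$. Put
\[
\beta=b-(2a-1)\,b(1-b),
\]
and consider the function
\begin{equation}\label{eq:zstar}
z_a(u)=\min\Big\{1,\sqrt{\frac{\Psi(u)+\mu}{\lambda}}\Big\},
\end{equation}
where the constants $\lambda>0$ and $\mu\ge0$ satisfy
\begin{equation}\label{eq:kkt}
\int_0^bz_a(u)\,du=\beta,\qquad \int_0^b\frac{du}{z_a(u)}\le1,\qquad \mu\Big\{1-\int_0^b\frac{du}{z_a(u)}\Big\}=0 .
\end{equation}
Write $g_a=g_{z_a}$ and $\gamma(a)=\mathcal V(z_a)/d$.

\begin{theorem}[Exact lower bound and maximin weights]\label{thm:floor}
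Let $1/2<a<1$, and let $\mathcal H_a$ be the class of hazard-ordered laws with $\AUC\ge a$. Constants satisfying \eqref{eq:kkt} exist, and
\begin{equation}\label{eq:saddle}
\min_{\mathcal H_a}\G^*=\min_{\mathcal H_a}\G(g_a)=\gamma(a)>0 .
\end{equation}
Both minima are attained at $P_{z_a}$, whose AUC is $a$. Moreover, with $W=\int_0^b\sqrt{\Psi(u)}\,du$,
\begin{equation}\label{eq:closed}
\gamma(a)\ge\frac1d\Big\{\frac{W^2}{\beta}-I(0)^2\Big\},
\end{equation}
with equality whenever $W\int_0^b\Psi(u)^{-1/2}\,du\le\beta\le W\,\Psi(0)^{-1/2}$.
\end{theorem}

The function $g_a$ depends only on $a$, $b$ and $K$, so it can be written into the protocol. Balancing it reduces the variance by at least $\gamma(a)$ under every law in $\mathcal H_a$. Under $P_{z_a}$, even an analyst who knew the law could not do better by augmenting with a function of the score. The theorem allows staggered entry and censoring that differs between arms.

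\subsection{The upper bound from the AUC}

The AUC also limits what a score can achieve. For this we must take the horizon at the end of follow-up, since an earlier AUC says little about later events.

\begin{theorem}[Upper bound]\label{thm:ceiling}
Let $b=F(\tau)$. Every hazard-ordered law satisfies
\[
\G^*\le\frac bd\,(2\,\AUC-1).
\]
If $a\in[1/2,1]$ and $K=1$ on $[0,b(2a-1)]$, some hazard-ordered law with $\AUC=a$ attains equality.
\end{theorem}

Under common follow-up, with the horizon at $\tau$ and $1/2<\AUC<1$, the two theorems give
\[
\gamma(\AUC)\le\G^*\le2\,\AUC-1,
\]
and neither side can be improved. The interval is wide when events are rare. Hence a curve of efficiency against discrimination that is simulated from one family of models need not transfer to another.

\subsection{The guarantee from Harrell's C-index}

Unlike the AUC, the C-index is a quadratic functional of $s$. It nevertheless controls the gain from the simplest balancing function, the rank $\mathrm{id}(v)=v$. Let $\gamma_\CH(c)$ be the infimum of $\G^*$ over hazard-ordered laws with $\CH\ge c$.

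\begin{theorem}[Rank balancing and the C-index]\label{thm:harrell}
Suppose that $K_0=K_1$.
\begin{enumerate}[label=\textup{(\alph*)}]
\item Every hazard-ordered law satisfies $\G(\mathrm{id})\ge3(2\CH-1)^2P_c^2/(4d)$.
\item Under common follow-up, for every $d\in(0,1)$ and $c\in[1/2,1]$, the minimum of $\G(\mathrm{id})$ over hazard-ordered laws with $\CH=c$ is exactly
\begin{equation}\label{eq:harrell}
\tfrac34\,d\,(2-d)^2\,(2c-1)^2 .
\end{equation}
\item Under common follow-up, put $N=d(2-d)(2c-1)$. If $0\le 3N/2\le\min(d,1/2)$, then
\[
\frac{3N^2}{4d}\le\gamma_\CH(c)\le\frac{\log^2(1-3N/2)}{3d}.
\]
\end{enumerate}
\end{theorem}

The ratio of the two sides in (c) tends to one as $c\to1/2$. Rank balancing is therefore maximin to first order for weak scores. For rare events, the worst case has a simple form at every level of discrimination.

\begin{corollary}[Rare events]\label{cor:rare}
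Assume common follow-up and $b=d$. Fix $a\in(1/2,1)$ and put $D=2a-1$. As $d\to0$, both $\gamma(a)/d$ and $\gamma_\CH(a)/d$ converge to
\[
\Gamma(D)=\begin{cases}3D^2,&D\le1/3,\\[2pt] \dfrac{8}{9(1-D)}-1,&D>1/3.\end{cases}
\]
\end{corollary}

\begin{remark}[Ranks and an ordering are both needed]\label{rem:needed}
Balancing the raw score carries no guarantee. The score $Z=V+M\one\{V>1-1/M\}$ has the same ranks for every $M>1$. Its variance is of order $M$ and its covariance with $m(V)$ is bounded, so its gain tends to zero as $M\to\infty$.

Without an ordering, no augmentation carries a guarantee. Take common follow-up, $b=d$, and $s(u,v)=(1-u)\{1+\epsilon\,\theta(u)(1-2v)\}$, where $\theta$ is smooth, $\theta(0)=0$ and $\epsilon>0$ is small. By \eqref{eq:B}, \eqref{eq:N} and \eqref{eq:auc} below, $2\,\AUC-1$, $m(v)/(2v-1)$ and $2\CH-1$ are positive multiples of $\int_0^b(1-u)^j\theta'(u)\,du$ for $j=0,1,2$, respectively. These three functionals are linearly independent. So both indices can exceed $1/2$ while $\G^*=0$.
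\end{remark}

\subsection{Global monotonicity in prognostic strength}

Consider the transformation model $T^*=H_\eta(\varepsilon-\eta Z)$, $\eta\ge0$. Here $\varepsilon$ is independent of $Z$ and has any continuous distribution function. The nondecreasing map $H_\eta$ is chosen so that $T^*$ has the same marginal law $F$ for every $\eta$. The Cox model is the case in which $e^\varepsilon$ is standard exponential. Definition~\ref{def:order} is not needed here.

\begin{theorem}[Monotonicity]\label{thm:monotone}
In this model, for any distribution of $Z$ and any censoring allowed by Condition~\ref{cond:design}, $\G^*$ is nondecreasing in $\eta\in[0,\infty)$. So is $\G(g)$ for every nondecreasing, nonconstant, square-integrable $g$.
\end{theorem}

If $Z$ has finite positive variance, one may take $g(V)=Z$. The theorem then covers ordinary linear adjustment for the score. It is a global counterpart, at a fixed marginal survival curve, of the local expansion in Section~4.1 of \citet{zhang2026}.

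\section{Practical Recommendations}\label{sec:practical}

\subsection{Sizing a trial}

A planner needs the marginal survival and censoring curves, which the unadjusted calculation already uses, and a lower bound $a$ on the AUC in the trial population. To first order, the unadjusted sample size can then be multiplied by $1-\gamma(a)$, provided that the analysis balances $g_a$. If only a C-index is available, the analysis can balance the rank and use Theorem~\ref{thm:harrell}. If a table of risk by group is available, Theorem~\ref{thm:profile} gives a guarantee at least as large as the one from the AUC of the grouped score.

\begin{table}[htbp]
\centering
\caption{Bounds on the variance reduction (\%) for a hazard-ordered score under common follow-up, with $b=d$. Entries are evaluated from \eqref{eq:closed}, Theorem~\ref{thm:ceiling} and \eqref{eq:harrell}. The sign $\ge$ marks cases in which \eqref{eq:closed} is only a lower bound on $\gamma$.}
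\label{tab:bounds}
\begin{tabular}{llcccc}
\toprule
&&\multicolumn{4}{c}{Value of the index}\\
Bound&$d$&0.70&0.75&0.80&0.85\\
\midrule
Guarantee from the AUC, balancing $g_a$&0.1&4.2&6.7&10.1&15.3\\
&0.3&$\ge8.2$&$\ge13.7$&20.5&29.1\\
\addlinespace
Largest possible gain given the AUC&any&40&50&60&70\\
\addlinespace
Guarantee from $\CH$, balancing the rank&0.1&4.3&6.8&9.7&13.3\\
&0.3&10.4&16.3&23.4&31.9\\
&0.5&13.5&21.1&30.4&41.3\\
\bottomrule
\end{tabular}
\end{table}

Table~\ref{tab:bounds} shows that the event probability matters as much as the discrimination. A score with $\CH=0.75$ guarantees a reduction of about $21\%$ when half the subjects have an event, and about $7\%$ when a tenth do. As a further illustration, take $d=0.127$, the event fraction in the REWIND analysis of \citet{zhang2026}, with common follow-up and a hypothetical $\CH=0.65$. Rank balancing then guarantees $3.0\%$. By Theorem~\ref{thm:harrell}(c), no augmentation can guarantee more than $3.4\%$.

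\subsection{Choosing what to balance}

We recommend including the rank of the score, or $g_a$, among the balanced covariates. Remark~\ref{rem:needed} shows that the raw score is not a substitute. Adding a fixed number of further covariates cannot lower the asymptotic gain, so the lower bounds persist. The ordering and the planning value $a$ affect only efficiency. If they are wrong, the analysis still balances a prespecified function of baseline data and keeps its asymptotic level.

\section{Discussion}\label{sec:discussion}

For a hazard-ordered score, the AUC determines an exact guaranteed gain for the adjusted log-rank test, and one balance constraint is enough to secure it. Flexible augmentation can do better under particular laws, but it cannot promise more at the design stage.

We have not found the exact value of $\gamma_\CH(c)$ at a fixed event probability. Theorem~\ref{thm:harrell} gives the exact worst case for rank weights, and brackets $\gamma_\CH(c)$ when the score is weak. Corollary~\ref{cor:rare} gives its limit for rare events.

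The results have other limits. They are first-order statements for local effects under simple randomization, and we do not treat fixed alternatives. They require censoring to be independent of the score. The optimality claims and the upper bound concern augmentation of the log-rank score by functions of the prognostic score, and do not cover tests with other time weights. Finally, the AUC must refer to the trial population, where eligibility criteria may make it lower than in the cohort used to develop the score.

\appendix
\setcounter{equation}{0}
\renewcommand{\theequation}{S\arabic{equation}}
\setcounter{theorem}{0}
\renewcommand{\thetheorem}{S\arabic{theorem}}
\setcounter{section}{0}
\renewcommand{\thesection}{S\arabic{section}}

\part*{Supplementary Material}

For functions of the rank, we abbreviate $\Cov\{g(V),m(V)\}$ to $\Cov(g,m)$, and likewise for variances.

\section{Representation of the gain}

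\subsection{Proof of Proposition~\ref{prop:bridge}}

We use two published results. For a scalar baseline covariate $X$, let $\bar X$ be the pooled mean, and let $\bar X_j$ and $\hat\Sigma_j$ be the mean and variance in arm $j$. Theorem~1 of \citet{zhang2026} concerns nonnegative weights $1+\xi_i$ that satisfy, in each arm $j$,
\begin{equation}\label{eq:regular}
\xi_i=(X_i-\bar X_j)\hat\Sigma_j^{-1}(\bar X-\bar X_j)+\rho_i,\qquad
\sum_i\rho_i^2=o_p(1),\qquad \sum_i\xi_i^2=O_p(1).
\end{equation}
It states that the weighted log-rank score differs from the linearly augmented score by $o_p(n^{-1/2})$. By \citet{ye2024}, the asymptotic null variance of the latter, scaled by $\sqrt n$, is
\[
\sigma^2_{\mathrm{unadj}}-\pi(1-\pi)\Cov(X,O_1+O_0)^2/\Var(X).
\]
Here $O_j=\int_0^\tau q_j\,(dN_j-Y_j\,d\Lambda)$, where $N_j$ and $Y_j$ are the counting and at-risk processes under arm $j$ and $\Lambda=-\log(1-F)$. The weights are $q_0=\pi K_1/\{\pi K_1+(1-\pi)K_0\}$ and $q_1=1-q_0$. The unadjusted score has influence function $AO_1-(1-A)O_0$, with variance $\sigma^2_{\mathrm{unadj}}=\pi(1-\pi)d$.

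\begin{proof}
By independence of censoring, $\E(O_j\mid T_j^*,V)=(q_jK_j)(T_j^*)\one\{T_j^*\le\tau\}-\int_0^{T_j^*\wedge\tau}q_jK_j\,d\Lambda$. Since $q_1K_1+q_0K_0$ is the function $K$ on the original time scale, $\E(O_1+O_0\mid V)=m(V)$. Thus linear augmentation on $X=g(V)$ gives the factor $1-\G(g)$. Subtracting $(A-\pi)f(Z)$ changes the variance by $\pi(1-\pi)\E(f^2-2fm)$. This is smallest at $f=m$, which is a function of $Z$, and the factor is then $1-\G^*$.

It remains to check \eqref{eq:regular} for $X_i=g(V_i)$ when the weights are computed from $g(\hat V_i)$. Put $e_i=g(\hat V_i)-g(V_i)$. We have $\max_i|\hat V_i-V_i|\to0$ in probability, and $g$ is bounded and almost everywhere continuous. Hence $n^{-1}\sum_ie_i^2=o_p(1)$. Given the ranks, $\sum_i(A_i-\pi)(e_i-\bar e)$ has mean zero and variance $o_p(n)$. Replacing $g(V_i)$ by $g(\hat V_i)$ therefore changes $\bar X-\bar X_j$ by $o_p(n^{-1/2})$ and $\hat\Sigma_j$ by $o_p(1)$.

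Without the sign constraint, the stable balancing weights have $\xi_i$ equal to the leading term of \eqref{eq:regular} computed from $g(\hat V_i)$. This is uniformly $O_p(n^{-1/2})$, so the sign constraint is inactive with probability tending to one. The preceding bounds then give $\sum_i\rho_i^2=o_p(1)$ and $\sum_i\xi_i^2=O_p(1)$.
\end{proof}

\subsection{Cut-point identities}

For a cut-point $v$, define
\[
B(v)=\int_v^1m(x)\,dx,\qquad
\kappa(u,v)=\Pr(V\le v\mid U>u)-\Pr(V\le v\mid U=u).
\]

\begin{lemma}\label{lem:B}
For every law $s$, with $\nu$ denoting the nonnegative measure $-d\phi$,
\begin{align}
B(v)&=\int_0^1K(u)\,\kappa(u,v)\,du,\label{eq:B}\\
B(v)&=\int\{\Pr(U\le u,\,V>v)-u(1-v)\}\,\nu(du).\label{eq:hoeffding}
\end{align}
For nondecreasing square-integrable $g$,
\begin{equation}\label{eq:cov}
\Cov(g,m)=\int B(v)\,dg(v).
\end{equation}
If $s$ is stochastically ordered, then $m$ is nondecreasing and $B\ge0$. If $s$ is hazard-ordered, then $\kappa\ge0$ almost everywhere.
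\end{lemma}

\begin{proof}
Since $\E\phi(U)=0$, we have $B(v)=-\E[\phi(U)\one\{V\le v\}]$. Inserting \eqref{eq:phi} and using Fubini's theorem gives \eqref{eq:B}. Almost surely, $\phi(U)$ equals a constant plus $\int\one\{U\le u\}\,\nu(du)$, which gives \eqref{eq:hoeffding}. Writing $g$ in the same way in terms of the indicators $\one\{V>v\}$ gives \eqref{eq:cov}.

Under stochastic ordering, $m$ is nondecreasing because $\phi$ is nonincreasing. It has mean zero, so $B\ge0$. For the last claim, integrate \eqref{eq:order} over $v\le t<v'$. This shows that $\Pr(V\le t\mid U>u)$ is nondecreasing in $u$. That function is locally Lipschitz in $u<1$, with derivative $\kappa(u,t)/(1-u)$ almost everywhere.
\end{proof}

We use the following consequence repeatedly. Let $m_1,m_2$ have mean zero and tail integrals $B_1\le B_2$, and let $m_1$ be nondecreasing. By \eqref{eq:cov} and the Cauchy--Schwarz inequality,
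\begin{equation}\label{eq:compare}
\Cov(m_1,m_2)\ge\Var(m_1),\qquad\text{and hence}\qquad\Var(m_2)\ge\Var(m_1).
\end{equation}
We also record that the AUC is linear in the law. By antisymmetry,
\begin{equation}\label{eq:auc}
(2\,\AUC-1)\,b(1-b)=\iint\mathrm{sign}(v-v')\,r(v)\{1-r(v')\}\,dv\,dv'=\int_0^1r(v)(2v-1)\,dv .
\end{equation}

\section{The lower bound and the saddle point}

Let $\phi^b$, $m^b$ and $B^b$ be the quantities obtained by replacing $K$ with $K\one_{[0,b]}$. Then $\phi^b(u)=k(u)\one\{u<b\}-I(0)$ for $u\ne b$. For a hazard-ordered law, \eqref{eq:B} gives $B\ge B^b$. Therefore
\begin{equation}\label{eq:truncate}
\Cov(g,m)\ge\Cov(g,m^b)\qquad\text{for all bounded nondecreasing }g .
\end{equation}

\paragraph{Roadmap.}
\begin{description}
\item[Step 1 (Lemma~\ref{lem:Pz}).] Compute the gain and the AUC of $P_z$, and show that these laws realize every nondecreasing risk profile.
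\item[Step 2 (Lemma~\ref{lem:fill} and Theorem~\ref{thm:profile}).] Show that $P_z$ is least favorable for its profile.
\item[Step 3 (Lemma~\ref{lem:program}).] Minimize over $z$.
\item[Step 4 (Theorem~\ref{thm:floor}).] Obtain the saddle point from convexity of the larger class of stochastically ordered laws.
\end{description}

\subsection{Step 1 -- The laws $P_z$}

\begin{lemma}\label{lem:Pz}
For admissible $z$, the law $P_z$ is hazard-ordered and has risk profile $r_z$. Under it,
\[
m=m^b=g_z-I(0),\qquad \Var(g_z)=\mathcal V(z),\qquad (2\,\AUC-1)\,b(1-b)=b-\int_0^bz(u)\,du .
\]
Every nondecreasing $r:(0,1)\to[0,1]$ with mean $b$ equals $r_z$ almost everywhere for some admissible $z$.
\end{lemma}

\begin{proof}
Put $\ell(u)=\int_0^udx/z(x)\le1$. For each $v$, the set $\{x:v>1-z(x)\}$ is an initial segment of $[0,b)$. Hence, for $u\le b$,
\begin{equation}\label{eq:min}
P_z(U\le u\mid V=v)=\int_0^u\frac{\one\{v>1-z(x)\}}{z(x)}\,dx=\min\{r_z(v),\ell(u)\}.
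\end{equation}
This integrates to $u$ over $v$. For $u>b$ we have $s(u,v)=s(b,v)(1-u)/(1-b)$. So $P_z$ is a law with uniform margins.

For $v<v'$, the ratio $s(u,v')/s(u,v)$ equals one while $\ell(u)\le r_z(v)$. It then decreases until $\ell(u)=r_z(v')$, and is constant afterwards. This proves \eqref{eq:order}, which is trivial wherever a denominator vanishes.

After $b$ we have $\kappa=0$, so $m=m^b$. The form of $\phi^b$ gives $m^b=g_z-I(0)$. Differentiation shows that $\int_u^bk(x)\,dx=(1-u)I(u)$. Since $z$ is nonincreasing,
\[
\E g_z(V)^2=2\iint_{u<u'<b}\frac{k(u)k(u')}{z(u)z(u')}\,z(u')\,du\,du'=\int_0^b\frac{\Psi(u)}{z(u)}\,du .
\]
Also $\E g_z(V)=I(0)$, so $\Var(g_z)=\mathcal V(z)$. The formula for the AUC follows from \eqref{eq:auc} and $\int_{1-z}^1(2v-1)\,dv=z(1-z)$.

Conversely, let $\bar r\le1$ be the essential supremum of $r$. On $[0,\bar r]$, the concave function $\ell\mapsto\int_0^1\min\{r(v),\ell\}\,dv$ increases strictly from $0$ to $b$, with right derivative $\Pr\{r(V)>\ell\}$. Let $\ell(u)$ be its inverse, and let $z(u)=\Pr\{r(V)>\ell(u)\}$. Then $z$ is nonincreasing and $d\ell=du/z(u)$, so $\int_0^bdu/z(u)=\bar r\le1$. Since $r$ is nondecreasing, $\{v:r(v)>\ell(u)\}$ is the interval $(1-z(u),1)$, up to its endpoint. Changing variables in $r(v)=\int_0^{\bar r}\one\{r(v)>\ell\}\,d\ell$ gives $r=r_z$ almost everywhere.
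\end{proof}

\subsection{Step 2 -- Comparison at a fixed risk profile}

\begin{lemma}\label{lem:fill}
Every stochastically ordered law with risk profile $r_z$ satisfies $\Cov(g_z,m^b)\ge\mathcal V(z)$ and $\Var(m^b)\ge\mathcal V(z)$.
\end{lemma}

\begin{proof}
Fix $u\le b$. Let $p(v)=1-s(u,v)$, and let $p_z(v)=\min\{r_z(v),\ell(u)\}$ as in \eqref{eq:min}. Both integrate to $u$, and $p\le r_z$. Where $p\le\ell(u)$, we therefore have $p\le p_z$. Where $p>\ell(u)$, we have $p>p_z$. The second set is an upper interval, because $p$ is nondecreasing. Consequently $\int_v^1p\ge\int_v^1p_z$ for every $v$.

The measure $-d\phi^b$ is supported on $[0,b]$. By \eqref{eq:hoeffding}, $B^b$ is thus pointwise at least its value under $P_z$. Apply \eqref{eq:compare} with $m_1=g_z-I(0)$ and $m_2=m^b$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:profile}]
The function $g_z$ is nondecreasing and bounded by $k(0)$. It is nonconstant because $r_z$ is nonconstant and $k>0$. By \eqref{eq:truncate} and Lemma~\ref{lem:fill}, $\Cov(g_z,m)\ge\mathcal V(z)=\Var(g_z)$. Hence $\G(g_z)\ge\mathcal V(z)/d$. Lemma~\ref{lem:Pz} gives the statements about $P_z$.
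\end{proof}

\subsection{Step 3 -- Minimization over risk profiles}

\begin{lemma}\label{lem:program}
For $1/2<a<1$, there are $\lambda>0$ and $\mu\ge0$ satisfying \eqref{eq:kkt}. The function $z_a$ is admissible, and it minimizes $\mathcal V(z)$ over admissible $z$ with $\int_0^bz\le\beta$.
\end{lemma}

\begin{proof}
Note that $b^2<\beta<b$. For $\lambda,\mu\ge0$, define the continuous concave function
\[
L(\lambda,\mu)=\int_0^b\min_{0<\zeta\le1}\Big\{\frac{\Psi(u)+\mu}{\zeta}+\lambda\zeta\Big\}\,du-\lambda\beta-\mu .
\]
The pointwise minimizer $z(u)$ is given by \eqref{eq:zstar}, and equals one when $\lambda=0$. Substituting instead a constant $\zeta\in(b,\beta/b)$ gives
\[
L(\lambda,\mu)\le\zeta^{-1}\int_0^b\Psi-\lambda(\beta-b\zeta)-\mu(1-b/\zeta).
\]
This tends to $-\infty$ as $\lambda+\mu\to\infty$, so $L$ has a maximizer.

Since $K$ is bounded away from zero on $[0,b]$, $\Psi(u)$ is at least a positive multiple of $b-u$. Hence $\Psi^{-1/2}$ is integrable, and we may differentiate under the integral sign. The partial derivatives of $L$, one-sided on the boundary, are $\int z-\beta$ and $\int z^{-1}-1$. At $\lambda=0$ the first equals $b-\beta>0$. So the maximizer has $\lambda>0$, and its first-order conditions are \eqref{eq:kkt}. The resulting $z_a$ is nonincreasing because $\Psi$ is, and is therefore admissible.

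For any admissible $z$ with $\int z\le\beta$,
\[
\int_0^b\frac{\Psi}{z}\ge\int_0^b\Big\{\frac{\Psi+\mu}{z}+\lambda z\Big\}-\lambda\beta-\mu\ge L(\lambda,\mu)=\int_0^b\frac{\Psi}{z_a},
\]
where the last equality uses \eqref{eq:kkt}.
\end{proof}

\subsection{Step 4 -- The saddle point}

\begin{proof}[Proof of Theorem~\ref{thm:floor}]
Let $\mathcal S_a\supset\mathcal H_a$ be the class of stochastically ordered laws with $\AUC\ge a$. It is convex, by \eqref{eq:auc}. The AUC depends only on the risk profile. By Lemma~\ref{lem:Pz}, each law in $\mathcal S_a$ therefore has a profile $r_z$ with $\int z\le\beta$. Lemmas~\ref{lem:fill} and~\ref{lem:program} give
\[
\Var(m^b)\ge\mathcal V(z)\ge\mathcal V(z_a)=\Var(g_a)\qquad\text{throughout }\mathcal S_a .
\]
The law $P_{z_a}$ has AUC equal to $a$, and so belongs to $\mathcal H_a$. Its profile is nonconstant because $a>1/2$, which gives $\Var(g_a)>0$.

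Take $P\in\mathcal H_a$, and apply the last display to $(1-t)P_{z_a}+tP\in\mathcal S_a$. Since $m^b$ is linear in the law,
\[
\Var\{(1-t)g_a+t\,m_P^b\}\ge\Var(g_a),\qquad 0\le t\le1 .
\]
Differentiating at $t=0$ gives $\Cov(g_a,m_P^b)\ge\Var(g_a)$. By \eqref{eq:truncate}, $\Cov(g_a,m_P)\ge\Var(g_a)$. Hence $\G^*\ge\G(g_a)\ge\gamma(a)$ under $P$, with equalities under $P_{z_a}$. This proves \eqref{eq:saddle}.

Finally, the Cauchy--Schwarz inequality gives $\int\Psi/z_a\ge W^2/\int z_a=W^2/\beta$, which is \eqref{eq:closed}. Under the two stated inequalities on $\beta$, the function $z=\beta\sqrt\Psi/W$ is admissible, has integral $\beta$, and attains this value.
\end{proof}

\section{The upper bound}

\paragraph{Roadmap.}
\begin{description}
\item[Step 1.] Reduce to common follow-up and a score with finitely many levels.
\item[Step 2.] Write the unexplained variance and the discordance as integrals over event times, and reduce their comparison to one cut-point at one time.
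\item[Step 3.] Prove the inequality for a cut-point.
\item[Step 4.] Construct a law that attains equality.
\end{description}

\subsection{Step 1 -- Reductions}

Here $b=F(\tau)$, so $K\le\one_{[0,b]}$. By \eqref{eq:B} and \eqref{eq:compare}, replacing $K$ with $\one_{[0,b]}$ cannot decrease $\Var(m)$. It is therefore enough to prove that
\begin{equation}\label{eq:goal}
\Var(m)\le b\,(2\,\AUC-1)\qquad\text{when }K=\one_{[0,b]} .
\end{equation}

Next, average $s(u,\cdot)$ over each of $2^M$ equal intervals. Integration over intervals preserves \eqref{eq:order}. The new $m$ and $r$ are the interval averages of the old ones, and converge to them in $L_2$ as $M\to\infty$. By \eqref{eq:auc}, both sides of \eqref{eq:goal} converge.

We may thus assume that $s$ is a step function of $v$ on these intervals. Then $s$ is $2^M$-Lipschitz in $u$, and $-\partial_us(u,v)=h(u,v)s(u,v)$ for a conditional hazard $h$. For almost every $u$, \eqref{eq:order} implies that $h(u,\cdot)$ is nondecreasing on $\{v:s(u,v)>0\}$. On that set it is a finite nonnegative combination of indicators $\one\{v>t\}$, $0\le t<1$.

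\subsection{Step 2 -- Decomposition over event times}

Write $q=1-b$, $\sigma(v)=s(b,v)$ and $\Sigma(v)=\int_v^1\sigma$. We use a variance identity of \citet{efron1990}: if $\xi$ has a continuous distribution and $f$ is bounded, then $\Var f(\xi)=\E\{f(\xi)-\bar f(\xi)\}^2$, where $\bar f(x)=\E\{f(\xi)\mid\xi>x\}$. Applied to $U$, it gives $\Var\phi(U)=b$. Applied conditionally on $V$, it gives
\[
b-\Var(m)=\int_0^b\!\int_0^1y(u,v)^2\,h(u,v)s(u,v)\,dv\,du,
\]
where, on $\{s>0\}$,
\[
y(u,v)=\phi(u)-\E\{\phi(U)\mid U>u,V=v\}=\frac1{s(u,v)}\Big\{\sigma(v)+\int_u^b\frac{s(x,v)}{1-x}\,dx\Big\}.
\]
On the other hand, $r(v)=\int_0^bh(u,v)s(u,v)\,du$, so
\[
2b\,(1-\AUC)=\frac2q\int_0^1r(v)\Sigma(v)\,dv=\int_0^b\!\int_0^1\frac{2\Sigma(v)}{q}\,h(u,v)s(u,v)\,dv\,du .
\]
Inequality \eqref{eq:goal} says that $b-\Var(m)\ge2b(1-\AUC)$. By Step 1, it suffices to show that, for every $u<b$ and every $t$,
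\begin{equation}\label{eq:cut}
\int_t^1y(u,v)^2s(u,v)\,dv\ge\frac2q\int_t^1\Sigma(v)s(u,v)\,dv .
\end{equation}

\subsection{Step 3 -- The inequality for one cut-point}

Put $w=1-u$, $p=\int_t^1s(u,v)\,dv$, $x=w-p$ and $\varrho=\Sigma(t)/q$. Thus $p$ and $x$ are the masses at risk above and below the cut-point, and $\varrho=\Pr(V>t\mid U>b)$. We may assume that $p>0$.

By \eqref{eq:order}, $s(u,v)\sigma(v')\le s(u,v')\sigma(v)$ for $v<v'$. Symmetrizing, the right side of \eqref{eq:cut} satisfies
\[
\frac2q\iint_{t<v<v'}s(u,v)\sigma(v')\,dv\,dv'\le\frac{p\,\Sigma(t)}{q}=p\varrho .
\]
By the Cauchy--Schwarz inequality, the left side is at least $Y^2/p$, where $Y=\int_t^1y(u,v)s(u,v)\,dv$. It remains to prove that $Y\ge p\sqrt\varrho$.

For $q\le w'\le w$, let $X(w')=\Pr(U>1-w',\,V\le t)$. Then $X(w')\le X(w)=x$. Because $\Pr(V\le t\mid U>u')$ is nondecreasing in $u'$, we also have $X(w')\le(1-\varrho)w'$, with equality at $w'=q$. The formula for $y$ gives
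\[
w-Y=X(q)+\int_q^w\frac{X(w')}{w'}\,dw'.
\]
If $x=0$, then $Y=w=p$ and we are done. Otherwise $(1-\varrho)q\le x\le(1-\varrho)w$ and $\varrho<1$, so
\[
w-Y\le\int_0^w\frac{\min\{x,(1-\varrho)w'\}}{w'}\,dw'=x+x\log\frac{(1-\varrho)w}{x}.
\]
Factor $1-\varrho=(1+\sqrt\varrho)(1-\sqrt\varrho)$, and use $\log\xi\le\xi-1$ twice:
\[
\log\frac{(1-\varrho)w}{x}\le\sqrt\varrho+\frac{(1-\sqrt\varrho)w}{x}-1=(1-\sqrt\varrho)\,\frac px .
\]
Hence $Y\ge p-(1-\sqrt\varrho)p=p\sqrt\varrho$. This proves \eqref{eq:cut}, and with it the inequality of Theorem~\ref{thm:ceiling}.

\subsection{Step 4 -- Attainment}\label{sec:Q}

For $0\le\epsilon<1$, define the law $Q_\epsilon$ as follows. If $V>1-\epsilon$, then $U=1-V$. Otherwise $U$ is uniform on $(\epsilon,1)$, independently of $V$. Thus $s(u,v)$ is a function of $u$ multiplied by $\one\{v\le1-\min(u,\epsilon)\}$, up to a null set, and \eqref{eq:order} holds.

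For $\epsilon\le b$, the risk profile is one above $1-\epsilon$ and $(b-\epsilon)/(1-\epsilon)$ below. By \eqref{eq:auc}, $b(2\,\AUC-1)=\epsilon$. If $K=1$ on $[0,\epsilon]$, then $m(v)=1+\log v$ for $v>1-\epsilon$, and $m(v)=\log(1-\epsilon)$ otherwise. Direct integration gives $\Var(m)=\epsilon$. Taking $\epsilon=b(2a-1)$ completes the proof of Theorem~\ref{thm:ceiling}.\qed

\section{The C-index, rare events, and monotonicity}

\begin{proof}[Proof of Theorem~\ref{thm:harrell}]
\textbf{(a)} Let $J_u(v)=\int_0^vs(u,x)\,dx$. Consider a subject with rank $v$ who fails at $u$. Among those who fail later, the mass with a lower rank minus the mass with a higher rank is $2J_u(v)-(1-u)$. Such a pair is comparable with probability $K(u)^2$. Moreover, $\E\{J_u(V)\mid U>u\}=(1-u)/2$. Counting both orders of the pair and integrating by parts in $v$,
\begin{align}
(2\CH-1)P_c&=4\int_0^1K(u)^2\big[\E\{J_u(V)\mid U=u\}-\E\{J_u(V)\mid U>u\}\big]\,du\notag\\
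&=4\iint K(u)^2\,s(u,v)\,\kappa(u,v)\,dv\,du .\label{eq:N}
\end{align}
By \eqref{eq:B} and \eqref{eq:cov}, $\Cov(\mathrm{id},m)=\iint K\kappa$. Since $\kappa\ge0$ and $0\le Ks\le1$,
\begin{equation}\label{eq:key}
0\le(2\CH-1)P_c\le4\,\Cov(\mathrm{id},m).
\end{equation}
Part (a) follows from $\G(\mathrm{id})=12\,\Cov(\mathrm{id},m)^2/d$.

\textbf{(b)} Take the law $Q_\epsilon$ of Section~\ref{sec:Q}, with $\epsilon\le d$. Here $\kappa(u,v)$ vanishes unless $u<\epsilon$ and $v<1-u$, and on that set $Ks=1$. So the second inequality in \eqref{eq:key} is an equality. A pair is concordant if either member fails before $\epsilon$. Otherwise concordance and discordance are equally likely. Thus $(2\CH-1)P_c=\epsilon(2-\epsilon)$, and $\CH$ takes every value in $[1/2,1]$ as $\epsilon$ runs over $[0,d]$.

\textbf{(c)} The lower bound follows from (a). For the upper bound, put $\epsilon=3N/2$. Let $s(u,v)=1-2uv$ for $u\le\epsilon$, and let the hazard after $\epsilon$ be free of the score. This is a law because $\epsilon\le1/2$. It is hazard-ordered because $2v/(1-2uv)$ increases in $v$. One finds $\kappa(u,v)=v(1-v)/(1-u)$ for $u<\epsilon$, and $\kappa=0$ afterwards. Since $\epsilon\le d$, \eqref{eq:N} gives $(2\CH-1)P_c=2\epsilon/3=N$, so $\CH=c$. By \eqref{eq:B}, $m(v)=-(2v-1)\log(1-\epsilon)$. Hence $\G^*=\log^2(1-\epsilon)/(3d)$.
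\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:rare}]
Substitute $u=d(1-t)$. Uniformly in $t\in(0,1]$, we have $\Psi=2dt\{1+O(d)\}$. Also $I(0)^2=d^2\{1+O(d)\}$. Put $D'=D(1-d)$. By Lemma~\ref{lem:program},
\[
\frac{\gamma(a)}d=\{1+O(d)\}\min\int_0^1\frac{2t}{z(t)}\,dt-1+O(d),
\]
where the minimum is over nondecreasing $z$ with values in $(0,1]$ such that $\int z\le1-D'$ and $\int z^{-1}\le1/d$.

Drop the last constraint. The Lagrangian argument of Lemma~\ref{lem:program} gives the minimizer $z(t)=\min\{1,\sqrt{t/t_0}\}$, with $t_0$ chosen so that $\int z=1-D'$. If $D'\le1/3$, then $t_0=3D'$ and the minimum is $1+3D'^2$. If $D'>1/3$, then $\sqrt{t_0}=2/\{3(1-D')\}$ and the minimum is $8/\{9(1-D')\}$. In both cases $\int z^{-1}$ stays bounded as $d\to0$, so the dropped constraint holds for small $d$. Hence $\gamma(a)/d\to\Gamma(2a-1)$, locally uniformly in $a\in(1/2,1)$.

A fraction $d/(2-d)$ of comparable pairs contain two events, and the others are the pairs that define the AUC. So $|\CH-\AUC|\le d$ for every law. For small $d$, it follows that $\gamma(a-d)\le\gamma_\CH(a)\le\gamma(a+d)$. The second limit follows from continuity of $\Gamma$.
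\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:monotone}]
Write $Z=Z(V)$, a nondecreasing function of the rank. Let $F_\varepsilon$ be the distribution function of $\varepsilon$, and let $x_\eta(u)$ be a $u$-quantile of $\varepsilon-\eta Z$. Then
\[
p_\eta(v):=\Pr(U\le u\mid V=v)=F_\varepsilon\{x_\eta(u)+\eta Z(v)\}.
\]
In particular, each of these laws is stochastically ordered. For $\eta'>\eta$, the difference between the two arguments of $F_\varepsilon$ is nondecreasing in $v$. Hence $p_{\eta'}-p_\eta$ is nonpositive below some point and nonnegative above it. It integrates to zero, so $\int_v^1(p_{\eta'}-p_\eta)\ge0$ for all $v$. By \eqref{eq:hoeffding}, $0\le B_\eta\le B_{\eta'}$. The claim for $\G(g)$ follows from \eqref{eq:cov}, and the claim for $\G^*$ from \eqref{eq:compare}.
\end{proof}

\end{document}
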